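\documentclass[oneside]{article}
\usepackage{geometry,hyperref,times,amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs}
\usepackage[mathscr]{euscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\title{Reweighting-based gradient algorithms\\ for off-policy reinforcement learning:\\ Stationary points at the efficiency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

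\begin{abstract}
We give two policy gradient algorithms for off-policy control in a finite episodic Markov decision process. After $N$ policy updates on $n$ episodes, the first returns a policy whose expected squared projected gradient is $O(1/N)+\tilde O(\sigma^2/n)+\tilde O(1/n^2)$. Here $\sigma^2$ is the Cram\'er--Rao bound for estimating a \emph{single} policy gradient. The number $d$ of policy parameters does not appear in the bound, and the importance sampling ratios may have infinite variance. A local minimax lower bound shows that the term $\sigma^2/n$ is optimal up to the logarithmic factor. The second algorithm is meant for very large state spaces. If the importance sampling gradient has a bounded second moment, it attains the rate $\tilde O(1/n)$ for every $d$, with only logarithmic dependence on the numbers of states and actions. Both results rest on an estimator for adaptively chosen vector-valued means whose error depends only on second moments.
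\end{abstract}

\section{Introduction}
\label{sec:intro}
An off-policy reinforcement learning (RL) agent must improve a parameterized target policy from episodes that were generated by a fixed behavior policy. The value of the target policy is rarely concave in its parameter. The customary goal is therefore an $\epsilon$-stationary point, that is, a parameter at which the expected squared norm of the (projected) gradient is at most $\epsilon$. We ask how many episodes and how many policy updates this takes.

Vijayan and Prashanth \cite{vp} studied this question for finite episodic Markov decision processes (MDPs). They combined importance sampling (IS), smoothed functional gradient estimates and variance reduction. For a $d$-dimensional parameter, their main result (Theorem 2, on OffP-SF-SVRG) states that $O(d^2/\epsilon)$ updates and $O(d/\epsilon)$ episodes suffice. The constants involve an almost sure Lipschitz constant of the IS estimate, which can be exponential in the horizon, or infinite (see Remark \ref{rem:vp}).

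Other work trades the dependence on $\epsilon$ against the dependence on $d$. Recursive variance reduction uses $O(\epsilon^{-3/2})$ fresh episodes in any dimension \cite{xu,paczolay}. Montenegro et al.\ \cite{montenegro} reuse episodes and need $\tilde O(d/\epsilon)$ of them, provided the IS ratios have bounded variance. Kallus and Uehara \cite{ku} found the efficiency (Cram\'er--Rao) bound for the gradient at a \emph{fixed} policy, and attained it with a doubly robust estimate. Ni et al.\ \cite{ni} attain this bound by a model-based estimate, but their guarantee for stationary points is $\tilde O(d^2/\epsilon)$, under a coordinatewise bound on the score. The obstacle is that the iterates depend on the data. An estimate that is efficient at each fixed policy can be poor at the policy that the algorithm selects (see Remark \ref{rem:plugin}).

In this paper we show that, in a finite MDP, this dependence need cost only a logarithmic factor in the leading term. Our conclusions are summarized in Table \ref{tab:summary}.
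\begin{itemize}
\item[(i)] Under the assumptions of \cite{vp}, our algorithm OffP-RW-DR finds an $\epsilon$-stationary point with $O(1/\epsilon)$ updates and $\tilde O(\sigma^2/\epsilon)$ episodes, plus a term of order $\epsilon^{-1/2}$. Here $\sigma^2$ is the efficiency bound for one gradient. It is always finite, and it never exceeds the second moment of the IS gradient.
\item[(ii)] The leading term is locally minimax optimal up to the logarithmic factor.
\item[(iii)] The lower-order term in (i) is polynomial in the size of the MDP. Our second algorithm, OffP-RW-IS, has no such term. It needs only a moment of order $\kappa\in(1,2]$ of the IS gradient, and a finite set of reward values.
\end{itemize}

\begin{table}[h]
\caption{Episodes needed for an $\epsilon$-stationary point. The second and third rows sample from the current policies. In the last row, $\sigma_2^2$ bounds the second moment of the IS gradient and $H$ bounds the mean episode length.}
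\label{tab:summary}
\centering
\begin{tabular}{l|l|l}
\toprule
Algorithm & Condition on importance sampling & Episodes\\
\midrule
OffP-SF-SVRG \cite{vp}, as stated & a.s.\ Lipschitz and smooth estimates & $O(d/\epsilon)$\\
Variance reduction \cite{xu,paczolay} & bounded variance, or defensive sampling & $O(\epsilon^{-3/2})$\\
RT-PG \cite{montenegro} & ratios of bounded variance & $\tilde O(d/\epsilon)$\\
FPG \cite{ni} & none & $\tilde O(d^2/\epsilon)$\\
\midrule
OffP-RW-DR (Theorem \ref{tm:dr}) & none & $\tilde O(\sigma^2/\epsilon+\epsilon^{-1/2})$\\
OffP-RW-IS (Theorem \ref{tm:is}) & $\sigma_2<\infty$ & $\tilde O(\sigma_2^2\sqrt H/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Our method comes from adaptive data analysis, where added noise limits overfitting to reused data \cite{dwork,bassily}; see \cite{zhou} for an application to non-convex optimization. The closest work is that of Gribelyuk et al.\ \cite{gribelyuk}. They answer adaptive $[0,1]$-valued queries on a finite set $\sZ$ to accuracy $\alpha$ with $\tilde O(\sqrt{\log|\sZ|}/\alpha^2)$ samples. The idea of a hierarchy of sample blocks, each reweighted by an online learner that is corrected by the next block, is theirs. So is its combination with multiplicative weights in the style of \cite{hr}. Together with the reduction of \cite{fgv}, their theorem also handles \emph{bounded} vector-valued queries. The error then scales with the supremum of the query, which is too large for (i) and may be infinite in (iii). Errors that scale with the standard deviation were obtained for scalar queries in \cite{fs17,fs18}, at an extra cost polynomial in $1/\alpha$ or in the number of queries.

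Our main technical result, Lemma \ref{lm:rw}, has the second moment in place of the supremum, in any dimension, at a polylogarithmic cost. We replace the threshold tests of \cite{gribelyuk} by Gaussian feedback, and show that the resulting error is proportional to the probability of the points that the queries touch. We then group the points by how heavily they have been queried, an accounting similar to that of \cite{fz}. Our exponential potential is of a type familiar from online learning \cite{mo}, and the doubly robust correction follows \cite{ku}.

Section \ref{sec:pblm} sets up the problem, and Section \ref{sec:algos} describes the algorithms. The bounds are stated in Section \ref{sec:main} and proved in Section \ref{sec:conv}. Section \ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:pblm}
We use the model of \cite{vp}. The state space $\sS$ and the action space $\sA$ are finite. An episode starts in a fixed state $S_0$ and ends, after a random number $T$ of steps, in the terminal state $0$. Given $(S_t,A_t)=x$, the pair $(R_{t+1},S_{t+1})$ has an unknown law, with mean reward $\bar r(x)$ and transition probabilities $p(\cdot\mid x)$. Rewards are bounded, and we scale them to lie in $[-1,1]$. The data are $n$ independent episodes of a behavior policy $b$. Given a compact convex set $\Theta\subset\R^d$, known policies $\pi_\theta$ and $\gamma\in(0,1]$, the objective to be maximized over $\Theta$ is
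\[
J(\theta)=\E_{\pi_\theta}\Big[\sum_{t=0}^{T-1}\gamma^tR_{t+1}\Big].
\]

Let $\nu(x)$ be the expected number of visits to $x=(s,a)$ in an episode of $b$. Put $\sX=\{x:\nu(x)>0\}$ and $\nu_{\min}=\min_{\sX}\nu$. Define a row vector and two matrices, indexed by $\sX$, by
\[
\beta_\theta(s,a)=\one\{s=S_0\}\pi_\theta(a\mid s),\qquad
F_\theta(x,(s',a'))=\gamma p(s'\mid x)\pi_\theta(a'\mid s'),\qquad
M_\theta=(\mathrm{Id}-F_\theta)^{-1}.
\]
The inverse exists under the assumptions of Section \ref{sec:main}. The action values are $Q_\theta=M_\theta\bar r$, the discounted occupancy is $\mu_\theta=\beta_\theta M_\theta$, and $J(\theta)=\beta_\theta Q_\theta=\mu_\theta\bar r$. Let $V_\theta(s)=\sum_a\pi_\theta(a\mid s)Q_\theta(s,a)$ and $V_\theta(0)=0$. The temporal difference is
\[
\delta_\theta(x,r,s')=r+\gamma V_\theta(s')-Q_\theta(x).
\]
With $\nabla$ taken in $\theta$, the \emph{efficient variance} is
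\begin{equation}
\label{eq:sigma}
\sigma^2(\theta)=\sum_{x\in\sX}\frac1{\nu(x)}\,
\E\Big[\big\lVert\nabla\big(\mu_\theta(x)\,\delta_\theta(x,r,s')\big)\big\rVert^2\Bigm| x\Big].
\end{equation}
This is the episodic form of the efficiency bound in \cite{ku,ni}.

\section{Off-policy gradient algorithms}
\label{sec:algos}
Both algorithms start at any $\theta_0\in\Theta$ and run
\begin{equation}
\label{eq:update}
\theta_{k+1}=\Pi_\Theta\Big(\theta_k+\frac{g_k}{2L}\Big),\qquad k=0,\dots,N-1,
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection. They return $\theta_R$, with $R$ uniform on $\{1,\dots,N\}$. The constants $L$, $G$ and $H$ used in this section are defined in Section \ref{sec:main}. The gradient estimates $g_k$ come from the following reweighting (RW) estimator.

\subsection{The RW estimator}
The estimator holds $m$ independent samples from an unknown distribution $P$ on a known finite set $\sZ$. It receives $N$ queries $q:\sZ\to\R^d$, one at a time, and estimates $Pq=\sum_zP(z)q(z)$ for each. Its parameters are a crude bound $B>0$ with $P\norm q^2\le B^2$ and an integer $K\ge\max\{m,N,3\}$. Set
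\[
I=\lceil2\log_2K\rceil,\quad D=\lceil4\log_2K\rceil,\quad
m_0=\Big\lfloor\frac m{(I+1)D}\Big\rfloor,\quad \tau=NK^3,\quad \Lambda=\log(K^4|\sZ|).
\]
If $m_0=0$, every answer is $0$. Otherwise set
\[
\omega=80\sqrt{\log K}/m_0,\qquad s_j=2^j\omega,\qquad \rho_j=2^{-j}.
\]

The building block is the \emph{cascade} in Algorithm \ref{alg:cascade}. Its level $D$ is a plain sample mean, protected by very large noise. Each level $1\le j<D$ uses half the noise of level $j+1$, and reweights its own block so as to agree with that level. Level $0$ has no samples and no noise, and learns weights on all of $\sZ$.

\begin{algorithm}[h]
\caption{Cascade}
\label{alg:cascade}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $D$ blocks of $m_0$ samples; $P_j$ denotes the average over block $j$.
\STATE \textbf{Initialize}: $\phi^j_0(z)=0$ for $0\le j<D$ and $z\in\sZ$.
\FOR{$t=1,\dots,\tau$}
\STATE Receive $f_t:\sZ\to\R^d$, and form the following functions on $\sZ$:
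\[
h_t=\exp\Big(\frac{\sqrt\Lambda}{s_1}\phi^0_{t-1}-\Lambda-\frac{3\Lambda}2\sum_{t'<t}\norm{f_{t'}}^2-\Lambda\norm{f_t}^2\Big),\qquad
w^j_t=\frac{\rho_j\,\phi^j_{t-1}}{\sqrt{(\phi^j_{t-1})^2+s_j^2}}\quad(1\le j<D).
\]
\STATE Set $\bar a^0_t=\sum_zh_t(z)f_t(z)$, \ $\bar a^j_t=P_j[(1+w^j_t)f_t]$ for $1\le j<D$, and $\bar a^D_t=P_Df_t$.
\STATE For $0\le j\le D$, let $a^j_t$ be the projection of $\bar a^j_t$ onto $\{a:\norm a\le\omega\}$.
\STATE Set $y^0_t=a^0_t$, and $y^j_t=a^j_t+s_j\xi^j_t$ for $j\ge1$, with fresh standard Gaussian vectors $\xi^j_t$.
\STATE Set $\phi^j_t(z)=\phi^j_{t-1}(z)+\langle y^{j+1}_t-y^j_t,f_t(z)\rangle$ for $0\le j<D$.
\STATE \textbf{Output} $a^0_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The RW estimator runs cascades $i=0,\dots,I$ on disjoint samples. It repeats each query for $K^3$ consecutive rounds. Let $q_{(t)}$ be the query in round $t$, and put
\[
u_t(z)=\sum_{t'\le t}\norm{q_{(t')}(z)}^2,\qquad U_{-1}=0,\qquad U_i=2^i\tau B^2/K\quad(i\ge0).
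\]
In round $t$, cascade $i$ receives
\begin{equation}
\label{eq:pieces}
f_{t,i}=U_i^{-1/2}\,q_{(t)}\,\one\{U_{i-1}<u_t\le U_i\}
\end{equation}
and outputs $a^0_{t,i}$. The answer to a query is the average of $\sum_iU_i^{1/2}a^0_{t,i}$ over its $K^3$ rounds.

\subsection{OffP-RW-DR}
Algorithm \ref{alg:dr} fits a pilot model to half of the episodes. It applies the RW estimator to the other half in order to compute a doubly robust (DR) correction. A tilde marks a quantity of Section \ref{sec:pblm} computed in the pilot model. The algorithm does not need to know $b$.

\begin{algorithm}[h]
\caption{OffP-RW-DR}
\label{alg:dr}
\begin{algorithmic}[1]
\STATE From the first $n_0=\lfloor n/2\rfloor$ episodes, compute the visits per episode $\tilde\nu$, the empirical transition probabilities $\tilde p$ and the empirical mean rewards $\tilde r$. Let $Z=\sum_x\tilde\nu(x)$ and $m=\lfloor n_0Z/8\rfloor$.
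\STATE Draw $m$ pairs $x$ independently from $\tilde\nu/Z$. Attach to each the first unused outcome $(r,s')$ observed at $x$ in the next $n_0$ episodes. Round $r$ randomly and without bias to an adjacent multiple of $1/n$.
\STATE Start the RW estimator on these $m$ triples, with $B=228\,nZGH^3$ and $K=n^6N$. Here $\sZ$ is the set of all triples $(x,r,s')$ with $\tilde\nu(x)>0$, $r\in[-1,1]$ a multiple of $1/n$, and $s'$ a state seen in step 1.
\FOR{$k=0,\dots,N-1$}
\STATE Obtain the answer $\hat q_k$ to the query $q_{\theta_k}$, where
$q_\theta(x,r,s')=\dfrac Z{\tilde\nu(x)}\nabla\big(\tilde\mu_\theta(x)\tilde\delta_\theta(x,r,s')\big)$.
\STATE Apply \eqref{eq:update} with $g_k=\nabla\tilde J(\theta_k)+\hat q_k$.
\ENDFOR
\STATE \textbf{Output}: $\theta_R$.
\end{algorithmic}
\end{algorithm}

A step may be impossible because the pilot model is incomplete or singular, or because the outcomes run out. In that case all iterates are set to $\theta_0$.

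\subsection{OffP-RW-IS}
Suppose now that $b$ is known and that the rewards lie in a known finite set $\mathscr R$. The per-decision IS estimate from one episode is
\[
\hat J(\theta)=\sum_{t=0}^{T-1}\gamma^tR_{t+1}\prod_{i=0}^t\frac{\pi_\theta(A_i\mid S_i)}{b(A_i\mid S_i)}.
\]
Let $\ell=\lceil2H\rceil\lceil\log_2n\rceil$. Let $\sZ$ consist of all conceivable episodes of length at most $\ell$, and one symbol $\bot$ that stands for every longer episode. Given $\kappa\in(1,2]$ and $\sigma_\kappa>0$, start the RW estimator on the $n$ episodes with $B=\sigma_\kappa n^{1/\kappa}$ and $K=n^2N$. OffP-RW-IS runs \eqref{eq:update} with $g_k$ equal to the answer to $q_{\theta_k}$, where
\[
q_\theta=\nabla\hat J(\theta)\,\one\{\norm{\nabla\hat J(\theta)}\le B\}\quad\text{on }\sZ\setminus\{\bot\},\qquad q_\theta(\bot)=0.
\]

\section{Main results}
\label{sec:main}
Let $\Theta'$ be the set of points within distance $1$ of $\Theta$. The following assumptions are those of \cite{vp}.
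\begin{itemize}
\item[(A1)] For all $s$ and $a$, the function $\log\pi_\theta(a\mid s)$ is finite and of class $C^2$ on $\Theta'$.
\item[(A2)] If $b(a\mid s)=0$, then $\pi_\theta(a\mid s)=0$ for all $\theta\in\Theta'$.
\item[(A3)] The policies $b$ and $\pi_\theta$, $\theta\in\Theta'$, are proper: from every state, each reaches the terminal state within a fixed number of steps with positive probability.
\end{itemize}
By (A1) and (A2), all these policies give positive probability to every action, so they reach the same pairs $\sX$. By (A3), $M_\theta$ exists, and it is $C^2$ in $\theta$; the same holds with $\gamma=1$. Compactness then gives positive constants $G$, $H$, $L$ with the following properties.
\begin{itemize}
\item $\norm{\nabla\log\pi_\theta(a\mid s)}\le G$ on $\Theta'$.
\item Started from any state--action pair, an episode of $b$ or of $\pi_\theta$, $\theta\in\Theta'$, has expected length at most $H$.
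\item $\nabla J$ is $L$-Lipschitz on $\Theta$.
\end{itemize}
The algorithms may use any such constants. Note that $L$ concerns only the true objective $J$. Write $J^*=\max_\Theta J$. Throughout, $C$ denotes a universal constant that may change from line to line.

As in \cite{vp}, stationarity is measured through $\mathcal P_\Theta(\theta,g,\alpha)=\frac1\alpha[\Pi_\Theta(\theta+\alpha g)-\theta]$. We control it for all step-sizes at once.
\begin{definition}
Let $\Gamma(\theta)=\sup_{\alpha>0}\norm{\mathcal P_\Theta(\theta,\nabla J(\theta),\alpha)}$. A random $\theta_R\in\Theta$ is an \emph{$\epsilon$-stationary point} if $\E[\Gamma(\theta_R)^2]\le\epsilon$.
\end{definition}
We have $\Gamma\le\norm{\nabla J}$, with equality in the interior of $\Theta$.

\begin{theorem}[OffP-RW-DR]
\label{tm:dr}
Assume (A1)--(A3). For all $d$, $n\ge3$ and $N\ge1$,
\[
\E[\Gamma(\theta_R)^2]\le\frac{18L(J^*-J(\theta_0))}N
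+C\log^{9/2}(nN)\,\frac{\bar\sigma^2}n
+C\log^6(nN)\Big(\frac{GH^4|\sS|}{n\,\nu_{\min}}\Big)^2,
\]
where $\bar\sigma^2=\frac1N\sum_{k=0}^{N-1}\E[\sigma^2(\theta_k)]\le\max_\Theta\sigma^2\le784\,G^2H^6/\nu_{\min}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:dr}.
\end{proof}

Making each term at most $\epsilon/3$ gives the following.
\begin{corollary}[OffP-RW-DR]
Under (A1)--(A3), an $\epsilon$-stationary point is found with
\[
N=1+\Big\lfloor\frac{54L(J^*-J(\theta_0))}\epsilon\Big\rfloor\ \text{ updates and }\
n=\tilde O\Big(1+\frac{\max_\Theta\sigma^2}\epsilon+\frac{GH^4|\sS|}{\nu_{\min}\sqrt\epsilon}\Big)\ \text{ episodes}.
\]
\end{corollary}

\begin{remark}
\label{rem:plugin}
Maximizing the value of the empirical model does not give Theorem \ref{tm:dr}. Take $\gamma=1$, actions $\{0,1\}$ and uniform $b$. From $S_0$, where $\pi_\theta$ is uniform and there is no reward, move to a state $c$ with probability $1/2$, and otherwise to a uniform state in $\{1,\dots,k\}$. The next action ends the episode. Action $0$ pays nothing, while action $1$ pays $1$ in $c$ and a fair random sign elsewhere. For $\theta=(v,y)\in[-2,2]^k\times[-1,1]$, let
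\[
\pi_\theta(1\mid c)=\tfrac12-\tfrac{y^2}{16},\qquad \pi_\theta(1\mid i)=\tfrac12+\tfrac y8\sin v_i.
\]
Then $J=\frac14-\frac{y^2}{32}$ and $\sigma^2=O(1)$. Let $\tilde p_i,\tilde p_c$ be the empirical probabilities of reaching these states, and $\tilde r_i$ the empirical reward of action $1$. For $n\gg k$, the empirical maximizer has $|y|=\sum_i\tilde p_i|\tilde r_i|/\tilde p_c$, which is of order $\sqrt{k/n}$. Its squared gradient is thus of order $d/n$.
\end{remark}

The next result remains useful when most states are never observed.
\begin{theorem}[OffP-RW-IS]
\label{tm:is}
Assume (A1)--(A3), that the rewards lie in a finite set $\mathscr R$, and that $\E_b\norm{\nabla\hat J(\theta)}^\kappa\le\sigma_\kappa^\kappa$ on $\Theta$ for some $\kappa\in(1,2]$. For all $d$, $n\ge3$ and $N\ge1$,
\[
\E[\Gamma(\theta_R)^2]\le\frac{18L(J^*-J(\theta_0))}N
+C\log^{9/2}(nN)\sqrt{H\log(|\sS||\sA||\mathscr R|)}\;\frac{\sigma_\kappa^2}{n^{2(\kappa-1)/\kappa}}.
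\]
\end{theorem}
\begin{proof}
See Section \ref{sec:is}.
\end{proof}

\begin{remark}
For $\kappa=2$, Theorem \ref{tm:is} uses only the smoothness of $J$ and a second moment bound. Under such conditions, stochastic first-order methods need $\Omega(\epsilon^{-2})$ oracle calls, and $\Omega(\epsilon^{-3/2})$ under mean-squared smoothness \cite{arjevani}. Our $\tilde O(1/\epsilon)$ bound does not conflict with this. We count episodes, reuse them, and evaluate the known policy on episodes that were never observed.
\end{remark}

We now turn to optimality. Fix $\theta^\circ\in\Theta$, and let $\psi(x,r,s')=\nabla(\mu_\theta(x)\delta_\theta(x,r,s'))/\nu(x)$, evaluated at $\theta^\circ$. This function is bounded and has mean zero given $x$. For small $h\in\R^d$, define a perturbed MDP by multiplying the law of $(r,s')$ given $x$ by $1+\langle h,\psi\rangle$. It satisfies (A1)--(A3). Write $J_h$ for its objective and $\E_h$ for expectations under it.

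\begin{theorem}[Optimality of $\sigma^2$]
\label{tm:lb}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] $\sigma^2(\theta^\circ)\le\E_b\norm{\nabla\hat J(\theta^\circ)}^2$.
\item[(ii)] Suppose that $\theta^\circ$ is the only zero of $\Gamma$, that it is interior to $\Theta$, and that $\nabla^2J(\theta^\circ)$ is invertible. Then for every $\alpha>0$ and every algorithm mapping $n$ episodes to $\hat\theta_n\in\Theta$,
\[
\sup_{c>0}\ \liminf_{n\to\infty}\ \sup_{\norm h\le c/\sqrt n}
n\,\E_h\norm{\mathcal P_\Theta(\hat\theta_n,\nabla J_h(\hat\theta_n),\alpha)}^2\ge\sigma^2(\theta^\circ).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:lb}.
\end{proof}

\begin{remark}
In the situation of (ii), apply Theorem \ref{tm:dr} with $N=n$ and with $H,L$ valid for all small $h$. The iterate $\theta_R$ tends to $\theta^\circ$ in probability, so $\bar\sigma^2\to\sigma^2(\theta^\circ)$ by continuity, uniformly over $\norm h\le c/\sqrt n$. The upper and lower bounds therefore differ by a factor $O(\log^{9/2}n)$. Theorem \ref{tm:dr} itself needs neither uniqueness nor non-degeneracy.
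\end{remark}

\begin{remark}
\label{rem:vp}
Let $L_0$ be the almost sure Lipschitz constant in Lemma 3 of \cite{vp}. Theorem 2 of \cite{vp} states a bound of order $d^2L_0^2/N$ after $N$ updates, which is at best $dL_0^2/n$ in terms of episodes. By Theorem \ref{tm:lb}(i), $\sigma^2\le\E_b\norm{\nabla\hat J}^2\le L_0^2$. Thus we replace $d$ by a logarithmic factor, and $L_0^2$ by the optimal constant.

We compare with that bound as stated, but do not use it, because two steps in its proof are problematic. First, Lemmas 9 and 18 of \cite{vp} treat as independent several perturbation estimates that share the same episodes. This omits the sampling error of the episodes. Second, (A1)--(A3) do not make $L_0$ finite. Take one non-terminal state, $\gamma=1$ and uniform $b$. One action pays $1$ and stays, and the other pays $0$ and terminates. Let $\pi_\theta$ stay with probability $u=1/(1+e^{-\theta})$, where $\theta\in[1,2]$. An episode with $k\ge1$ stays has probability $2^{-k-1}$ and satisfies $\hat J'(\theta)\ge(1-u)(2u)^k$. Since $2u^2>1$, even the variance of $\hat J'(\theta)$ is infinite. Theorem \ref{tm:dr} covers this example.
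\end{remark}

\begin{remark}
Our bounds count episodes and policy updates, not arithmetic. OffP-RW-DR runs in polynomial time, but of high degree. OffP-RW-IS sums over all episodes of length at most $\ell$, so its running time is exponential in $H$. Unlike smoothed functional schemes, both use the derivatives of $\pi_\theta$.
\end{remark}

\section{Convergence analysis}
\label{sec:conv}
\subsection{Analysis of the RW estimator}
In Lemmas \ref{lm:compare}--\ref{lm:bottom} we study one cascade, with $\tau\le K^4$ and $1\le m_0\le K$. We impose two conditions on its inputs.
\begin{itemize}
\item[(C1)] Each $f_t$ is a function of the earlier outputs and of a random seed. The seed is independent of the samples and the noise of this cascade.
\item[(C2)] For all values of the seed and the outputs, $\sum_t\norm{f_t(z)}^2\le1$ for every $z$, and $\norm{Pf_t}\le\omega$ for every $t$.
\end{itemize}
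Define
\[
\sY=\{z:f_t(z)\ne0\text{ for some }t\},\qquad \chi=\E[P(\sY)],\qquad
\cE_j=\E\sum_{t=1}^\tau\norm{a^j_t-Pf_t}^2.
\]
The \emph{transcript} consists of the seed and all the $y^j_t$. It determines $f_t$, $\phi^j_t$, $w^j_t$ and $\sY$. Let $\mathcal F_t$ be generated by the seed, the samples, and the noise of the rounds before $t$. Then $f_t$, $h_t$, $\bar a^j_t$ and $a^j_t$ are $\mathcal F_t$-measurable. The increments of $\phi^j_t(z)$ are conditionally Gaussian with bounded means and variances, so all expectations below are finite.

\begin{lemma}
\label{lm:compare}
For $0\le j<D$, \ $\cE_j-\cE_{j+1}\le2\,\E\sum_t\langle y^{j+1}_t-y^j_t,\,Pf_t-\bar a^j_t\rangle$.
\end{lemma}
\begin{proof}
We have
\[
\norm{a^j_t-Pf_t}^2-\norm{a^{j+1}_t-Pf_t}^2
\stackrel{(a)}\le2\langle a^j_t-a^{j+1}_t,\,a^j_t-Pf_t\rangle
\stackrel{(b)}\le2\langle a^j_t-a^{j+1}_t,\,\bar a^j_t-Pf_t\rangle.
\]
Step $(a)$ is convexity. Step $(b)$ holds because $a^j_t$ is the projection of $\bar a^j_t$ onto a ball containing $a^{j+1}_t$. Now use $\E[y^{j+1}_t-y^j_t\mid\mathcal F_t]=a^{j+1}_t-a^j_t$.
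\end{proof}

\begin{lemma}
\label{lm:top}
$\cE_D\le\chi/m_0+K^{-3}$.
\end{lemma}
\begin{proof}
Let $Y=\sum_t\norm{(P_D-P)f_t}^2-P(\sY)/m_0$. By (C2) and Jensen's inequality, $-1\le Y\le4$.

Consider a modified run in which $y^D_t=s_D\xi^D_t$. In that run, the inputs are independent of block $D$. Since $\sum_tP\norm{f_t}^2\le P(\sY)$, the mean of $Y$ is then at most $0$. By the chain rule, the Kullback--Leibler divergence of the true joint law of samples and transcript from the modified one equals
\[
\frac1{2s_D^2}\,\E\sum_t\norm{a^D_t}^2\le\frac1{2s_D^2}.
\]
Pinsker's inequality gives $\E Y\le5/(2s_D)\le K^{-3}$ in the true run, because $s_D\ge80K^4/m_0\ge80K^3$. Finally, the projection does not increase the distance to $Pf_t$, which lies in the ball.
\end{proof}

The next lemma expresses a population mean as a slightly tilted sample mean.
\begin{lemma}
\label{lm:tilt}
Let $1\le j<D$, and let $z_1$ be the first sample of block $j$. There is a random variable $X$ such that, for every function $g$ on $\sZ$ determined by the transcript with integrable values,
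\[
\E[P_jg]=\E[g(z_1)]\qquad\text{and}\qquad\E[Pg]=\E[e^Xg(z_1)].
\]
Moreover, $\p(|X|>\rho_j/2)\le2K^{-45}$ and $(\E|e^X-1|^4)^{1/4}\le3$.
\end{lemma}
\begin{proof}
The first identity holds by symmetry within the block. Let $z'\sim P$ be a fresh sample. The run with $z'$ in place of $z_1$ has a transcript with the original law, and this transcript is independent of $z_1$. Hence the mean of $g(z_1)$ in that run is $\E[Pg]$.

To compare the two runs, condition on the seed, on all samples including $z'$, and on the noise of the other levels. The transcript is then the same function of $y^j_1,\dots,y^j_\tau$ in both runs, and $f_t,w^j_t$ depend only on $y^j_1,\dots,y^j_{t-1}$. Let $a'_t$ be the value of $a^j_t$ computed from the same $f_t$ and $w^j_t$, but with $z'$ in place of $z_1$. Put $e_t=(a'_t-a^j_t)/s_j$. The likelihood ratio of the second run to the first is $e^X$, where
\[
X=X_0-\tfrac12\sum_t\norm{e_t}^2,\qquad X_0=\sum_t\langle e_t,\xi^j_t\rangle.
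\]
This proves the second identity.

Since $|1+w^j_t|\le2$, we have $\norm{a'_t-a^j_t}\le2(\norm{f_t(z_1)}+\norm{f_t(z')})/m_0$. By (C2),
\[
\sum_t\norm{e_t}^2\le v^2,\qquad\text{where } v=\frac4{m_0s_j}=\frac{\rho_j}{20\sqrt{\log K}}\le\frac1{40}.
\]
The $e_t$ are predictable, so $\E e^{\lambda X_0}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. It follows that
\[
\p(|X|>\rho_j/2)\le\p\big(|X_0|>9.5\,v\sqrt{\log K}\big)\le2K^{-45}.
\]
Also, $(\E|e^X-1|^4)^{1/4}\le1+e^{2v^2}\le3$.
\end{proof}

\begin{lemma}
\label{lm:middle}
For $1\le j<D$, \ $\cE_j-\cE_{j+1}\le16\,\omega\chi+CK^{-4}$.
\end{lemma}
\begin{proof}
We drop the index $j$ from $\phi$, $w$, $\rho$ and $s$, and write $\Delta_t=\phi_t-\phi_{t-1}$. Lemma \ref{lm:compare} reads
\[
\tfrac12(\cE_j-\cE_{j+1})\le\E\Big[(P-P_j)\phi_\tau-P_j\sum_tw_t\Delta_t\Big].
\]
Let $\Psi(x)=\rho\sqrt{x^2+s^2}$. Then $w_t=\Psi'(\phi_{t-1})$ and $\Psi''\le\rho/s$. Summing Taylor's inequality over $t$, and noting that all $\Delta_t$ vanish outside $\sY$, we obtain at every point of $\sZ$
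\[
\sum_tw_t\Delta_t\ge\rho|\phi_\tau|-\rho s\one_\sY-\frac\rho{2s}\sum_t\Delta_t^2.
\]
Since $\norm{a^{j+1}_t-a^j_t}\le2\omega\le s$ and $s_{j+1}=2s$, we have $\E[\Delta_t(z_1)^2\mid\mathcal F_t]\le6s^2\norm{f_t(z_1)}^2$. Thus
\begin{equation}
\label{eq:qv}
\E\sum_t\Delta_t(z_1)^2\le6s^2\,\p(z_1\in\sY).
\end{equation}
Using Lemma \ref{lm:tilt} and $\rho s=\omega$, we arrive at
\begin{equation}
\label{eq:mid}
\tfrac12(\cE_j-\cE_{j+1})\le\E\big[(e^X-1)\phi_\tau(z_1)-\rho|\phi_\tau(z_1)|\big]+4\omega\,\p(z_1\in\sY).
\end{equation}

If $|X|\le\rho/2$, then $|e^X-1|\le\rho$, so the expression in brackets is not positive. By \eqref{eq:qv}, $(\E\phi_\tau(z_1)^2)^{1/2}\le s\sqrt{6\tau}\le CK^7$, as $s\le K^4\omega\le80K^5$. H\"older's inequality with exponents $2,4,4$ now bounds the first term of \eqref{eq:mid} by
\[
CK^7\cdot3\cdot(2K^{-45})^{1/4}\le CK^{-4}.
\]
Since $e^X\ge1/2$ when $|X|\le\rho/2$, we also have
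\[
\p(z_1\in\sY)\le2\,\E[e^X\one_\sY(z_1)]+2K^{-45}=2\chi+2K^{-45}.
\]
Substituting both bounds in \eqref{eq:mid} proves the claim.
\end{proof}

\begin{lemma}
\label{lm:bottom}
$\cE_0-\cE_1\le10\,\omega\sqrt\Lambda\,\chi+CK^{-4}$.
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt\Lambda/s_1$. For fixed $z$, put
\[
x_t=\lambda(\phi^0_t-\phi^0_{t-1}),\qquad v_t^2=\Lambda\norm{f_t}^2,\qquad
W_t=\exp\Big(\lambda\phi^0_t-\Lambda-\tfrac32\sum_{t'\le t}v_{t'}^2\Big).
\]
Then $h_t=W_{t-1}e^{-v_t^2}$. Given $\mathcal F_t$, the variable $x_t$ is Gaussian with variance $v_t^2$. Its mean $\bar x_t$ satisfies $\bar x_t^2\le v_t^2$, because $\norm{a^1_t-a^0_t}\le2\omega=s_1$. The inequality $e^x\le x+e^{x^2}$, valid for all real $x$, gives
\[
\E[W_t\mid\mathcal F_t]=h_te^{\bar x_t}\le h_t\bar x_t+W_{t-1}.
\]
Hence $\E\sum_th_tx_t\ge\E W_\tau-e^{-\Lambda}$.

By (C2), $\sum_tv_t^2\le\Lambda$. Also $P(z)\log W_\tau\le W_\tau$, and $\phi^0_\tau$ vanishes outside $\sY$. Therefore
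\[
\lambda P(z)\phi^0_\tau(z)\le W_\tau(z)+\tfrac52\Lambda P(z)\one_\sY(z).
\]
Summing over $z$ and applying Lemma \ref{lm:compare}, we obtain
\[
\cE_0-\cE_1\le\frac2\lambda\sum_z\E\Big[\lambda P(z)\phi^0_\tau(z)-\sum_th_t(z)x_t(z)\Big]
\le\frac2\lambda\Big(\frac52\Lambda\chi+|\sZ|e^{-\Lambda}\Big).
\]
It remains to note that $|\sZ|e^{-\Lambda}=K^{-4}$ and $1/\lambda=2\omega/\sqrt\Lambda\le80$.
\end{proof}

We can now bound the error of the full estimator.
\begin{lemma}
\label{lm:rw}
Let each of the queries $q_0,\dots,q_{N-1}$ be a function of the earlier answers. Suppose that $P\norm{q_k}^2\le B^2$ whatever those answers are. Then the answers $\hat q_k$ of the RW estimator satisfy
\[
\frac1N\sum_k\E\norm{\hat q_k-Pq_k}^2\le C\log^4K\,\sqrt{\log(K|\sZ|)}\,\Big(\frac{\bar v}m+\frac{B^2}K\Big),
\qquad\bar v=\frac1N\sum_k\E\big[P\norm{q_k}^2\big].
\]
\end{lemma}
\begin{proof}
If $m_0=0$, then $m\le C\log^2K$, and the claim follows from $\norm{Pq_k}^2\le P\norm{q_k}^2$. So let $m_0\ge1$.

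Cascade $i$ satisfies (C1), with the samples and the noise of the other cascades as the seed. By \eqref{eq:pieces}, $\sum_t\norm{f_{t,i}(z)}^2\le1$ for every $z$, and $\norm{Pf_{t,i}}\le B/\sqrt{U_0}\le1/K\le\omega$. So (C2) holds too. Write $\sY_i$ and $\chi_i$ for its $\sY$ and $\chi$. Adding Lemmas \ref{lm:top}, \ref{lm:middle} and \ref{lm:bottom}, and using $\Lambda\ge\log K$, we get
\begin{equation}
\label{eq:onecascade}
\E\sum_t\norm{a^0_{t,i}-Pf_{t,i}}^2\le\frac{C\sqrt\Lambda\log K}{m_0}\,\chi_i+CK^{-3}.
\end{equation}

For $i\ge1$ we have $\sY_i\subset\{u_\tau>U_{i-1}\}$. For any $u\ge0$, the sum of the $U_i$ with $i\ge1$ and $U_{i-1}<u$ is at most $4u$. Hence
\begin{equation}
\label{eq:mass}
\sum_iU_i\chi_i\le U_0+4\,\E[Pu_\tau]=\tau\Big(\frac{B^2}K+4\bar v\Big),
\qquad\text{while}\qquad\sum_iU_i\le4\tau B^2K.
\end{equation}
The part of a query that is sent to no cascade is small. By the Cauchy--Schwarz and Markov inequalities,
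\[
\big\lVert P[q_{(t)}\one\{u_t>U_I\}]\big\rVert^2\le B^2\cdot\frac{\tau B^2}{U_I}\le\frac{B^2}K.
\]
The squared error in round $t$ is therefore at most
\[
2(I+1)\sum_iU_i\norm{a^0_{t,i}-Pf_{t,i}}^2+2B^2/K.
\]
Average this over $t$, and use \eqref{eq:onecascade}, \eqref{eq:mass} and $1/m_0\le2(I+1)D/m$. This gives the stated bound for the mean squared error per round. By Jensen's inequality, the bound also holds after averaging over the rounds of each query.
\end{proof}

\subsection{Analysis of OffP-RW-DR}
\label{sec:dr}
We start with a standard estimate for projected gradient ascent with inexact gradients.
\begin{lemma}
\label{lm:ascent}
For any vectors $g_k$, the iterates \eqref{eq:update} satisfy
\[
\sum_{k=1}^N\Gamma(\theta_k)^2\le18L(J^*-J(\theta_0))+11\sum_{k=0}^{N-1}\norm{g_k-\nabla J(\theta_k)}^2.
\]
\end{lemma}
\begin{proof}
Let $e=g_k-\nabla J(\theta_k)$ and $\Delta=\theta_{k+1}-\theta_k$. The vector $g_k-2L\Delta$ lies in the normal cone of $\Theta$ at $\theta_{k+1}$. In particular, $\langle g_k,\Delta\rangle\ge2L\norm\Delta^2$, and so
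\[
J(\theta_{k+1})-J(\theta_k)\ge\langle g_k-e,\Delta\rangle-\tfrac L2\norm\Delta^2\ge L\norm\Delta^2-\tfrac1{2L}\norm e^2.
\]
For every $\alpha>0$, the map $\mathcal P_\Theta(\theta_{k+1},\cdot,\alpha)$ is $1$-Lipschitz and vanishes on the normal cone. Therefore
\[
\Gamma(\theta_{k+1})\le\norm{\nabla J(\theta_{k+1})-g_k+2L\Delta}\le3L\norm\Delta+\norm e.
\]
Together these give $\Gamma(\theta_{k+1})^2\le18L(J(\theta_{k+1})-J(\theta_k))+11\norm e^2$. Sum over $k$.
\end{proof}

Let $c_0$ be a sufficiently large universal constant, and define $\eta>0$ by
\[
\eta^2=\frac{c_0|\sS|\log n}{n\,\nu_{\min}}.
\]
Since $|\sX|\nu_{\min}\le\sum_x\nu(x)\le H$, the condition $\eta\le1/(2H)$ implies
\begin{equation}
\label{eq:regime}
n\ge4c_0H|\sS||\sX|,\qquad\nu_{\min}\le H\le n,\qquad\eta\ge1/n.
\end{equation}
Call the pilot model \emph{good} if, for all $x\in\sX$,
\[
\tfrac12\nu(x)\le\tilde\nu(x)\le\tfrac32\nu(x),\qquad
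\norm{\tilde p(\cdot\mid x)-p(\cdot\mid x)}_1\le\eta,\qquad|\tilde r(x)-\bar r(x)|\le\eta.
\]
We generate each half of the data from its own independent arrays. For every $x$, an array holds an infinite i.i.d.\ sequence of outcomes $(r,s')$, and the $k$-th visit to $x$ reads the $k$-th entry.

\begin{lemma}
\label{lm:good}
Let $\eta\le1/(2H)$. With probability at least $1-n^{-2}$, the pilot model is good and step 2 of Algorithm \ref{alg:dr} does not run out of outcomes.
\end{lemma}
\begin{proof}
Given that it is positive, the number of visits to $x$ in an episode is geometric with mean at most $H$. Its unconditional $k$-th moment is therefore at most $k!\,\nu(x)H^{k-1}$. By the moment form of Bernstein's inequality \cite[Section 2.8]{blm}, the number of visits in $n_0$ episodes lies in $[\frac12n_0\nu(x),\frac32n_0\nu(x)]$, except with probability $2e^{-n_0\nu(x)/(20H)}$. This applies to both halves.

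That interval contains at most $n^2$ integers $k$. For each of them, apply Hoeffding's inequality to the first $k$ entries of the array, with a union bound over subsets of $\sS$. The second or third condition of goodness fails with probability at most $(2^{|\sS|}+2)e^{-k\eta^2/2}$, and $k\eta^2/2\ge c_0|\sS|\log n/12$.

Given a good pilot model, the number of outcomes requested at $x$ is binomial with mean at most $3n_0\nu(x)/16$. By Chernoff's bound, it exceeds $n_0\nu(x)/2$ with probability at most $e^{-n_0\nu(x)/6}$.

Finally, $n_0\nu_{\min}\ge c_0H^2\log n$ and $|\sX|\le n$. A union bound completes the proof when $c_0$ is large.
\end{proof}

\begin{lemma}
\label{lm:dr}
For all $\theta\in\Theta$, $\norm{\nabla J(\theta)}\le4GH^2$ and $\sigma^2(\theta)\le784\,G^2H^6/\nu_{\min}$.

Suppose further that $\eta\le1/(2H)$ and that the pilot model is good. Let $P$ be the law of $(x,r,s')$ when $x\sim\tilde\nu/Z$, the outcome is drawn from the true MDP, and the reward is rounded. Then, for all $\theta\in\Theta$, the query $q_\theta$ is well defined, $\norm{q_\theta}\le B$, and
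\begin{align}
\norm{\nabla\tilde J(\theta)+Pq_\theta-\nabla J(\theta)}&\le CGH^4\eta^2,\label{eq:bias}\\
P\norm{q_\theta}^2&\le4Z\sigma^2(\theta)+CZG^2H^8\eta^2/\nu_{\min}.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Fix $\theta$ and omit it from the notation. For a scalar function $g$ of the parameter, put $|g|_*=|g|+\norm{\nabla g}/(GH)$. For a matrix, including a row or a column vector, let $|\cdot|_*$ be the largest row sum of these entrywise values. By the product rule, $|\cdot|_*$ is submultiplicative.

The row sums of $M$ are at most $H$, and $\nabla M=M(\nabla F)M$. Hence $|M|_*\le2H$. Since $|\beta|_*\le2$, we obtain
\[
|Q|_*\le2H,\qquad|\mu|_*\le4H,\qquad|J|_*\le4H,\qquad|\delta(x,r,s')|_*\le7H.
\]
Thus $\norm{\nabla J}\le4GH^2$ and $\sum_x\sup_{r,s'}\norm{\nabla(\mu(x)\delta)}\le28GH^3$. The first two claims follow.

For a good pilot model, the absolute row sums of $\tilde F-F$ are at most $\eta\le1/(2H)$. By a Neumann series, $\tilde M$ exists and has absolute row sums at most $2H$. As above,
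\[
|\tilde M|_*\le6H,\qquad|\tilde Q|_*\le6H,\qquad|\tilde\mu|_*\le12H,\qquad|\tilde\delta(x,r,s')|_*\le19H.
\]
Since $\tilde\nu\ge1/n$ on $\sX$, this gives $\norm q\le228\,nZGH^3=B$. From $|\tilde F-F|_*\le2\eta$ and $\tilde M-M=\tilde M(\tilde F-F)M$, we also get
\begin{equation}
\label{eq:perturb}
|\tilde\mu-\mu|_*\le48\eta H^2,\qquad|\tilde Q-Q|_*\le26\eta H^2,\qquad|(\tilde\delta-\delta)(x,r,s')|_*\le78\eta H^2.
\end{equation}

Let $\zeta(x)$ be the mean of $\tilde\delta$ under $P$ given $x$. The rounding is unbiased, so
\[
\zeta=\bar r+F\tilde Q-\tilde Q=(\bar r-\tilde r)+(F-\tilde F)\tilde Q,\qquad|\zeta|_*\le13\eta H.
\]
We have $Pq=\nabla(\tilde\mu\zeta)$. Also $\mu\zeta=J-\tilde J$, because $\mu(\mathrm{Id}-F)=\beta$. Consequently
\[
\nabla\tilde J+Pq-\nabla J=\nabla\big((\tilde\mu-\mu)\zeta\big),
\]
and \eqref{eq:bias} follows from \eqref{eq:perturb}.

Finally, let $r'$ be a rounding of $r$, so that $|r'-r|\le1/n\le\eta$. By \eqref{eq:perturb},
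\[
\sum_x\sup_{r,r',s'}\big\lVert\nabla\big(\tilde\mu(x)\tilde\delta(x,r',s')-\mu(x)\delta(x,r,s')\big)\big\rVert\le CGH^4\eta.
\]
Now $P\norm q^2=Z\sum_x\tilde\nu(x)^{-1}\E[\norm{\nabla(\tilde\mu(x)\tilde\delta(x,r',s'))}^2\mid x]$ and $\tilde\nu\ge\nu/2$. Comparing with \eqref{eq:sigma} gives \eqref{eq:second}.
\end{proof}

\subsection*{Proof of Theorem \ref{tm:dr}}
The bound on $\sigma^2$ is part of Lemma \ref{lm:dr}. If $\eta>1/(2H)$, then $\Gamma^2\le16G^2H^4\le256\,G^2H^8\eta^4$, which is at most the last term in the theorem. So assume that $\eta\le1/(2H)$.

Condition on a good pilot model. Consider an ideal run, in which step 2 may read the arrays of the second half beyond the observed entries. The pairs $x$ are drawn independently of these arrays, so the $m$ triples are i.i.d.\ with the law $P$ of Lemma \ref{lm:dr}. From $1\le Z\le3H/2$ and \eqref{eq:regime}, we have
\[
m\le K,\qquad\frac Zm\le\frac Cn,\qquad\log(K|\sZ|)\le C\log(nN),\qquad
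\frac{B^2}K\le\frac{CG^2H^8}{n^4}\le\frac{CG^2H^8}{(n\nu_{\min})^2}.
\]
Lemmas \ref{lm:rw} and \ref{lm:dr} therefore give, in the ideal run,
\begin{align*}
\frac1N\sum_k\E\norm{g_k-\nabla J(\theta_k)}^2
\le{}&C\log^{9/2}(nN)\Big(\frac1{nN}\sum_k\E[\sigma^2(\theta_k)]+\frac{G^2H^8\eta^2}{n\nu_{\min}}+\frac{G^2H^8}{(n\nu_{\min})^2}\Big)\\
&+CG^2H^8\eta^4.
\end{align*}
By the definition of $\eta$, all terms other than the one containing $\sigma^2$ are bounded by the last term in the theorem. Insert this in Lemma \ref{lm:ascent}, and integrate over good pilot models.

By Lemma \ref{lm:good}, except with probability $n^{-2}$, the pilot model is good and the actual run equals the ideal one. Passing to the actual run thus adds at most $16G^2H^4/n^2$ to $\E[\Gamma(\theta_R)^2]$, and changes $\bar\sigma^2$ by at most $784\,G^2H^6/(n^2\nu_{\min})$. Since $\nu_{\min}\le H\le n$, both changes are absorbed by the last term in the theorem. \hfill\qed

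\subsection{Analysis of OffP-RW-IS}
\label{sec:is}
\subsection*{Proof of Theorem \ref{tm:is}}
By Markov's inequality and the Markov property,
\begin{equation}
\label{eq:tail}
\p(T>k\lceil2H\rceil)\le2^{-k}
\end{equation}
under $b$ and under every $\pi_\theta$, $\theta\in\Theta'$. The mean under $b$ of the $t$-th term of $\hat J(\theta)$ is the $t$-th term of $J(\theta)$, and it is a finite sum of smooth functions of $\theta$. The gradient of the $t$-th term of $\hat J(\theta)$ has expected norm at most $G(t+1)\p_{\pi_\theta}(T>t)$. By \eqref{eq:tail}, these bounds are summable uniformly on $\Theta'$. Differentiating term by term gives
\begin{equation}
\label{eq:unbiased}
\E_b[\nabla\hat J(\theta)]=\nabla J(\theta),\qquad\theta\in\Theta.
\end{equation}
This identity uses only (A1)--(A3).

Let $P$ be the law of an episode, viewed as an element of $\sZ$. The query $q_\theta$ differs from $\nabla\hat J(\theta)$ only if $T>\ell$ or $\norm{\nabla\hat J(\theta)}>B$. Each of these events has probability at most $1/n$. By H\"older's inequality and the truncation, for all $\theta\in\Theta$,
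\[
\norm{Pq_\theta-\nabla J(\theta)}\le\sigma_\kappa(2/n)^{1-1/\kappa},\qquad
P\norm{q_\theta}^2\le\sigma_\kappa^\kappa B^{2-\kappa}=\sigma_\kappa^2n^{2/\kappa-1}.
\]
Moreover, $B^2/K\le\sigma_\kappa^2n^{2/\kappa-2}$ and $\log|\sZ|\le CH\log n\,\log(|\sS||\sA||\mathscr R|)$. The theorem follows from Lemma \ref{lm:rw} with $m=n$, and Lemma \ref{lm:ascent}. \hfill\qed

\subsection{Analysis of the lower bound}
\label{sec:lb}
\subsection*{Proof of Theorem \ref{tm:lb}}
Write $\psi_t$ for the value of $\psi$ at the $t$-th transition of an episode of $b$, and let $\Xi=\sum_{t<T}\psi_t$. The summands are martingale differences, so
\[
\Sigma:=\E[\Xi\,\Xi^\top]=\sum_x\nu(x)\E[\psi\psi^\top\mid x],\qquad\operatorname{tr}\Sigma=\sigma^2(\theta^\circ).
\]
The likelihood ratio of an episode is $\prod_{t<T}(1+\langle h,\psi_t\rangle)$. With $c_1=\sup\norm\psi$, it differs from $1+\langle h,\Xi\rangle$ by at most $(c_1\norm hT)^2e^{c_1\norm hT}$. By \eqref{eq:tail}, this remainder is $O(\norm h^2)$ in mean square norm. The square root of the likelihood ratio has the same expansion, with $\Xi/2$ in place of $\Xi$. So the family is differentiable in quadratic mean at $h=0$, with Fisher information $\Sigma$.

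Differentiating $J_h=\beta M\bar r$ in $h$, and using $\E[\psi\mid x]=0$, gives
\[
\partial_hJ_h(\theta)\big|_{h=0}=\sum_x\mu_\theta(x)\E[\delta_\theta\psi^\top\mid x].
\]
Taking the gradient in $\theta$ at $\theta^\circ$, we obtain
\begin{equation}
\label{eq:mixed}
\partial_h\nabla J_h(\theta^\circ)\big|_{h=0}=\Sigma.
\end{equation}

(i) We may assume that the right-hand side is finite. By \eqref{eq:unbiased}, $\E_h[\nabla\hat J(\theta^\circ)]=\nabla J_h(\theta^\circ)$ for small $h$. The expansion of the likelihood ratio and \eqref{eq:mixed} then give $\E[\nabla\hat J(\theta^\circ)\,\Xi^\top]=\Sigma$. Take traces and apply the Cauchy--Schwarz inequality.

(ii) We may assume that $\Sigma\ne0$. Restrict $h$ to the range of $\Sigma$, so that the Fisher information is nonsingular. Let $A=\nabla^2J(\theta^\circ)$. By the implicit function theorem and \eqref{eq:mixed}, $\nabla J_h$ has a zero $\theta^\circ(h)$ near $\theta^\circ$, and $g(h)=A\theta^\circ(h)$ has derivative $-\Sigma$ at $0$.

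Fix $\varepsilon\in(0,1)$. For small $h$, and for $\theta$ in a small open ball around $\theta^\circ$, the projection is inactive and
\[
\norm{\mathcal P_\Theta(\theta,\nabla J_h(\theta),\alpha)}=\norm{\nabla J_h(\theta)}\ge(1-\varepsilon)\norm{A\theta-g(h)}.
\]
Here we used the continuity of $\nabla^2J_h(\theta)$ and the invertibility of $A$. At $h=0$, the left-hand side vanishes only where $\Gamma$ does. By compactness, it is bounded away from $0$ outside the ball for all small $h$. Hence, for fixed $c,c_2>0$, all large $n$ and $\norm h\le c/\sqrt n$,
\[
n\norm{\mathcal P_\Theta(\hat\theta_n,\nabla J_h(\hat\theta_n),\alpha)}^2\ge(1-\varepsilon)^2\min\{n\norm{A\hat\theta_n-g(h)}^2,\,c_2\}.
\]

We now use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv}. It concerns a family that is differentiable in quadratic mean with nonsingular information $\mathcal I$, a parameter $g$ with derivative $\dot g$, and a bowl-shaped loss $\mathcal L$. For any estimators $\hat g_n$, it gives
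\[
\sup_c\ \liminf_n\sup_{\norm h\le c/\sqrt n}\E_h\mathcal L\big(\sqrt n(\hat g_n-g(h))\big)\ge\E\mathcal L(W),
\qquad W\sim\mathcal N(0,\dot g\,\mathcal I^{-1}\dot g^\top).
\]
Randomized estimators are covered by appending an independent uniform variable to each episode. In our case $W\sim\mathcal N(0,\Sigma)$. Take $\mathcal L(w)=\min\{\norm w^2,c_2\}$, and let $c_2\to\infty$ and $\varepsilon\to0$. The lower bound tends to $\operatorname{tr}\Sigma=\sigma^2(\theta^\circ)$. \hfill\qed

\section{Conclusions and future work}
\label{sec:concl}
In a finite MDP, finding an approximately stationary policy from off-policy data takes, to leading order and up to logarithms, no more episodes than estimating one policy gradient efficiently. This holds for any number of policy parameters, and with no condition on the IS ratios.

We have not determined whether a logarithmic factor is necessary, nor the best dependence of the $n^{-2}$ term on $|\sS|$, $H$ and $\nu_{\min}$. It also remains open whether the bound of Theorem \ref{tm:is} can be attained in time polynomial in the horizon.

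\end{document}
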